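# Tight Complexity of Stochastic Bilevel Optimization under Lower-Level Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the oracle complexity of nonconvex–strongly-convex stochastic bilevel optimization when the smoothness of both levels may be unbounded. Gong, Hao and Liu showed that their single-loop algorithm SLIP finds an $\epsilon$-stationary point in $\widetilde O(\epsilon^{-4})$ oracle calls when the upper level is relaxed smooth and the lower level is globally smooth. We prove that this rate cannot be extended to a relaxed smooth lower level. With their other assumptions unchanged, the optimal complexity is $\Theta(\epsilon^{-32/3})$. If every lower-level problem also has condition number at most $\kappa\ge2$, it is $\Theta(\epsilon^{-8}\min\{\kappa^2,\epsilon^{-8/3}\})$. The lower bound holds for all randomized algorithms, even when the lower-level function is known and the upper-level function is Lipschitz, smooth and bounded below. SLIP with retuned step sizes matches it without logarithmic factors. The proofs rest on (i) a sharp growth law, with exponent $5/3$, for the Jacobian of the lower-level solution and (ii) a cancellation between the momentum and linear-system updates of SLIP.

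## 1. Introduction

Bilevel optimization models learning tasks, such as meta-learning and hyperparameter selection, in which one training problem is nested inside another. It takes the form
$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),
$$
where $f=\mathbb E[F(\cdot\,;\xi)]$ is the upper-level function and $g=\mathbb E[G(\cdot\,;\zeta)]$ is the lower-level function. The goal is to find a point with $\|\nabla\Phi(x)\|\le\epsilon$ from stochastic gradients and Hessian-vector products.

The curvature of a recurrent network's loss can grow with its gradient norm (Zhang et al., 2020). For this reason, Hao et al. (2024) and Gong et al. (2024a) allowed $f$ to have unbounded smoothness. Both obtained the nearly optimal rate $\widetilde O(\epsilon^{-4})$, the latter with the single-loop algorithm SLIP. Both still require a global bound on $\nabla^2g$. Yet in their hyper-representation application, $f$ and $g$ are built from the same network loss on two data sets. It is therefore natural to ask whether the rate survives when $g$ is relaxed smooth as well.

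The global bound on $\nabla^2 g$ has a specific role. It makes $y^*$ Lipschitz, so that a normalized step in $x$ causes only a small drift of the lower-level solution. Without it, the Jacobian $\nabla y^*(x)$ can grow along the trajectory. The trajectory may have length of order $1/\epsilon$, so the rate of this growth enters the exponent of the complexity. We determine that rate exactly. Our contributions are the following.

- We prove that $\|\nabla y^*(x)\|=O(1+\|x-x_0\|^{5/3})$ whenever $g$ is strongly convex in $y$ and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are Lipschitz. We construct examples showing that $5/3$ cannot be lowered.
- We prove that every randomized algorithm needs $\Omega(\epsilon^{-32/3})$ oracle calls when $g$ is relaxed smooth. Even a constant lower-level condition number leaves a lower bound of $\Omega(\epsilon^{-8})$.
- We show that SLIP matches the lower bound for every condition number. The same analysis gives $O(\epsilon^{-4})$ when $g$ is *blockwise* relaxed smooth, which separates the two notions of relaxed smoothness. Appendix A tabulates the results.

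## 2. Related Work

**Bilevel Optimization.** Non-asymptotic guarantees for a strongly convex lower level go back to Ghadimi and Wang (2018). For globally smooth problems, Chen et al. (2026) proved an $\Omega(\kappa^4\epsilon^{-4})$ lower bound with stochastic Hessian-vector products. With stochastic gradients alone, the optimal dependence on the accuracy is $\epsilon^{-6}$ (Gu et al., 2026; Pan and Yang, 2026). In these settings the Lipschitz constant of $y^*$ is bounded by problem parameters. We borrow from Chen et al. the idea of amplifying a single-level hard function through a linear lower-level solution. Our task is to produce a large amplification when all problem parameters are fixed. Wu et al. (2026) study a different source of non-Lipschitz solutions, namely uniform convexity in place of strong convexity.

**Unbounded Smoothness.** Relaxed smoothness is due to Zhang et al. (2020). In single-level stochastic optimization it leaves the optimal exponent at $4$, and Liang and Luo (2026) give matching bounds in all parameters. The bilevel results of Hao et al. (2024) and Gong et al. (2024a;b) relax only the upper level. We know of no earlier tight bound for a relaxed smooth lower level.

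**Stochastic Optimization under Distributional Drift.** Cutler et al. (2023) analyzed SGD with a moving minimizer, and Gong et al. (2024a) applied this view to the lower-level variable. We follow their argument. Our treatment of the linear-system variable adapts the averaging identity of Polyak and Juditsky (1992) and the decoupling idea of Konda and Tsitsiklis (2004).

## 3. Preliminaries, Notations and Problem Setup

We use $\|\cdot\|$ for Euclidean and operator norms, and abbreviate $B=\nabla^2_{xy}g$ and $H=\nabla^2_{yy}g$. With the right-hand sides evaluated at $(x,y^*(x))$, put
$$
M(x)=BH^{-1},\qquad z^*(x)=H^{-1}\nabla_yf .
$$
Then $\nabla y^*(x)=-M(x)^\top$ and $\nabla\Phi(x)=\nabla_xf-M(x)\nabla_yf$. The algorithm is given a starting point $(x_0,y_0)$ with $\Phi(x_0)-\inf\Phi\le\Delta_0$ and $\|y_0-y^*(x_0)\|\le\Delta_y$.

**Assumption 3.1** (Blockwise relaxed smoothness; Hao et al., 2024). Let $r_f=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$. For $j\in\{x,y\}$ and all $\omega,\omega'\in\mathbb R^{d_x+d_y}$ with $\|\omega-\omega'\|\le r_f$,
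$$
\|\nabla_jf(\omega)-\nabla_jf(\omega')\|\le\big(L_{j,0}+L_{j,1}\|\nabla_jf(\omega)\|\big)\|\omega-\omega'\|.
$$

**Assumption 3.2.** The function $g$ is twice continuously differentiable, and:

- (i) $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$ for all $x$.
- (ii) $g$ is $\mu$-strongly convex in $y$.
- (iii) $\|\nabla^2g\|\le K_0+K_1\|\nabla g\|$ everywhere, and $\|B\|,\|H\|\le l_{g,1}$ at the point $(x_0,y^*(x_0))$.
- (iv) $B$ and $H$ are $l_{g,2}$-Lipschitz in $(x,y)$.

**Remark:** Only (iii) differs from Gong et al. (2024a), who require $\|\nabla^2g\|\le l_{g,1}$ everywhere. We keep their bound on $B$ and $H$ at the initial solution and impose the condition of Zhang et al. (2020) globally.

**Assumption 3.3.** The estimators $\nabla_xF,\nabla_yF,\nabla_yG,\nabla^2_{xy}G,\nabla^2_{yy}G$ are unbiased. The first two have mean squared error at most $\sigma_{f,1}^2$, and the last two at most $\sigma_{g,2}^2$. Moreover, $\Pr(\|\nabla_yG-\nabla_yg\|\ge t)\le2e^{-2t^2/\sigma_{g,1}^2}$ for all $t>0$.

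**Remark:** This is the noise model of the in-expectation theorem of Gong et al. (2024a). Each oracle call uses a fresh sample.

Let $\mathcal P$ be the list of all the constants above. They are fixed and positive, with $l_{g,1},K_0\ge2\mu$. For $\kappa\in[2,\infty]$, let $\mathcal C_\kappa$ be the class of instances, in any dimension, that satisfy these assumptions and have $H\preceq\kappa\mu I$ everywhere. For $\kappa=\infty$ the last condition is void. Let $N(\epsilon,\kappa)$ be the least number of oracle calls with which a randomized algorithm can guarantee $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on $\mathcal C_\kappa$. Asymptotic notation hides only constants that depend on $\mathcal P$.

## 4. Lower Bound and Theoretical Analysis

### 4.1 Main Challenges and Instance Design

**Main Challenges.** Suppose that $x$ lies at a large distance $r$ from $x_0$. The function $\frac12\|y\|^2-s\langle u,y\rangle$, with $x=(s,u)$, shows that $\|\nabla y^*\|$ can be of order $r$. In the other direction, $y^*$ can travel a distance of order $r^2$, so Lipschitz continuity of $B$ gives only $\|\nabla y^*\|=O(r^2)$. These estimates correspond to complexities $\epsilon^{-8}$ and $\epsilon^{-12}$. Neither is correct in general, because convexity in $y$ limits how much coupling can accumulate while $y^*$ travels.

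**Instance Design.** A gentle slope in one coordinate $s$ excludes stationary points until $s$ is of order $r\asymp1/\epsilon$. As $s$ increases, it drives a lower-level coordinate $w$ over a distance of order $r^2$. Along the way, $w$ switches on a coupling $-J\langle u,v\rangle$ between an upper-level block $u$ and a lower-level block $v$.

Switching on this coupling would destroy convexity, so we give $v$ a large curvature $k$ during the switch and remove it afterwards. Assumption 3.2(iv) permits $k\asymp r^{4/3}$, and convexity then permits $J\asymp r\sqrt k\asymp r^{5/3}$. At the end $v^*=Ju$. An algorithm must then solve a single-level problem in $v$ to accuracy $\epsilon/J$, which costs $(J/\epsilon)^4$ calls.

### 4.2 Main Results

#### 4.2.1 Lower Bound

**Theorem 4.1.** *There are $c_0,\epsilon_0>0$, depending only on $\mathcal P$, with the following property. For every $\epsilon\le\epsilon_0$ and $\kappa\in[2,\infty]$, there is a distribution over $\mathcal C_\kappa$ on which every randomized algorithm that makes at most*
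$$
c_0\,\epsilon^{-8}\min\{\kappa^2,\epsilon^{-8/3}\}
$$
*upper-level oracle calls returns $\hat x$ with $\|\nabla\Phi(\hat x)\|\ge4\epsilon$ with probability at least $1/2$. All instances share the same $g$ and have $y_0=y^*(x_0)$. Their upper-level functions are Lipschitz, smooth and bounded below, with constants depending only on $\mathcal P$.*

**Remark:** The algorithm may know $g$ completely. Hence no inner loop, warm start or stronger lower-level oracle can avoid the bound.

#### 4.2.2 Matching Upper Bound

We run SLIP (Gong et al., 2024a, Algorithm 2) without its warm start, from $z_0=m_0=0$, and with the common parameter $\alpha=\gamma=1-\beta=\theta$:
$$
\begin{aligned}
y_{t+1}&=y_t-\theta\nabla_yG,\\
z_{t+1}&=z_t-\theta(\nabla^2_{yy}G\,z_t-\nabla_yF),\\
m_{t+1}&=(1-\theta)m_t+\theta(\nabla_xF-\nabla^2_{xy}G\,z_t),\\
x_{t+1}&=x_t-\eta\,m_{t+1}/\|m_{t+1}\|.
\end{aligned}
$$
All estimators are evaluated at $(x_t,y_t)$, and $0/\|0\|=0$.

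**Theorem 4.2.** *There is $c\in(0,1)$, depending only on $\mathcal P$, with the following property. Suppose Assumptions 3.1–3.3 hold and $\epsilon\le1$. Let $\mathcal B$ be the closed ball of radius $4\Delta_0/\epsilon+1$ around $x_0$, and let $S\ge1+\sup_{\mathcal B}\|\nabla y^*\|$. Choose*
$$
\theta=(c\epsilon/S)^2,\qquad\eta=\theta^{3/2}/S,\qquad T=\lceil4\Delta_0/(\eta\epsilon)\rceil=O(S^4\epsilon^{-4}).
$$
*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|\le\epsilon$, where the expectation is over all samples.*

**Corollary 4.3.** *Uniformly over small $\epsilon$ and $\kappa\in[2,\infty]$,*
$$
N(\epsilon,\kappa)=\Theta\big(\epsilon^{-8}\min\{\kappa^2,\epsilon^{-8/3}\}\big).
$$
*In particular, $N(\epsilon,\infty)=\Theta(\epsilon^{-32/3})$.*

*Proof.* Theorem 4.1 gives the lower bound. By Lemma 4.4 below, Theorem 4.2 applies with $S=O(\epsilon^{-1}\min\{\sqrt\kappa,\epsilon^{-2/3}\})$. Output a uniformly random iterate. ∎

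**Remark:** Suppose that $g$ itself satisfies the blockwise Assumption 3.1. Since $\nabla_yg(x,y^*(x))=0$, we get $\|B(x,y^*(x))\|\le L_{y,0}$. Theorem 4.2 with $S=1+L_{y,0}/\mu$ then gives $O(\epsilon^{-4})$. Thus the rate of Gong et al. (2024a) extends to a blockwise relaxed smooth lower level, but not to a jointly relaxed smooth one.

### 4.3 Proof Sketch

We state the main lemmas here and give complete proofs in Appendices B–D. The first two determine the growth of $\nabla y^*$.

**Lemma 4.4** (Growth law). *For an instance in $\mathcal C_\kappa$ and any $x$, let $r=(l_{g,1}+l_{g,2}\|x-x_0\|)/\mu$. Then*
$$
\|\nabla y^*(x)\|\le7r\min\{\sqrt\kappa,\,r^{2/3}\}.
$$

**Remark:** The midpoint convexity inequality between $y^*(x_0)$ and $y^*(x)$ has slack $O(r^4)$. Perturb $x$ by $r$ and the two endpoints by $r^{4/3}$. All Taylor remainders are then $O(r^4)$, while the coupling contributes $\|\nabla y^*\|\cdot r\cdot r^{4/3}$. This is the origin of the exponent $5/3$.

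**Lemma 4.5** (Extremal lower level). *There are universal constants $\lambda\in(0,1)$ and $C_1$ such that the following holds. Let $r\ge1$, $1\le k\le r^{4/3}$, $d\ge1$ and $J=\lambda r\sqrt k$. There is a $C^\infty$ function $g$ of $x=(s,s',u)\in\mathbb R^{2+d}$ and $y=(w,v)\in\mathbb R^{1+d}$ such that:*

- *(a) $I\preceq H\preceq(1+k/2)I$, the maps $B,H$ are $C_1$-Lipschitz, and $\|\nabla^2g\|\le2+37C_1\|\nabla g\|$.*
- *(b) $B=0$ and $\|H\|\le2$ at $(0,y^*(0))$.*
- *(c) On the window $\mathcal W=\{s\ge3r,\ \max(\|u\|,|w|,\|v\|)\le r\}$, we have $\nabla_yg=0$ if and only if $y=(0,Ju)$.*

**Remark:** At $x=(3r,0,0)$ we have $\|\nabla y^*(x)\|\ge J$. So Lemma 4.4 is sharp up to a constant, in both $r$ and $\kappa$.

**Lemma 4.6** (Compactly supported hard function). *There are universal constants $R_0\ge1$ and $C$ such that the following holds. Let $r\ge10R_0$, $n\in\mathbb N$ and $p\in[1/n,1]$. For some $d$ there is a random family of functions $P_U(\cdot\,;\xi)$ on $\mathbb R^d$, with $\xi\sim\mathrm{Bernoulli}(p)$ and mean $P_U=\mathbb E_\xi P_U(\cdot\,;\xi)$, such that:*

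- *(a) $-C\le P_U\le0$, $\|\nabla P_U\|\le C$, and $\nabla P_U$ is $C$-Lipschitz. The sample value and sample gradient have variance at most $C$, and they vanish for $\|v\|\ge r$.*
- *(b) The radial derivative of $P_U$ is at least $1/r$ for $R_0\le\|v\|\le r/2$, and is nonnegative for $\|v\|\ge r/2$.*
- *(c) Suppose an algorithm makes at most $n/(4p)$ queries for a sample value and gradient. With probability at least $1/2$, its output satisfies $\|\hat v\|\ge R_0$ or $\|\nabla P_U(\hat v)\|\ge1/(5\sqrt n)$.*

**Remark:** This is the construction of Carmon et al. (2020) and Arjevani et al. (2023), modified to have compact support. The support lets us compute $\Phi$ exactly without solving the lower-level problem outside $\mathcal W$.

For the upper bound, put $e_t^y=y_t-y^*(x_t)$, $e_t^z=z_t-z^*(x_t)$ and $\phi_t=\|\nabla\Phi(x_t)\|$. Let $\tau$ be the first $t\le T$ with $\|e^y_t\|>\Delta_y+1$, or $\infty$ if there is none, and let $\mathbb 1_t=\mathbb 1\{t<\tau\}$. The next two lemmas use the parameters of Theorem 4.2 with any sufficiently small $c$. Their constant $C$ depends on $\mathcal P$ but not on $c$.

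**Lemma 4.7** (Tracking). *We have $\Pr(\tau\le T)\le CTe^{-1/(C\theta)}$ and*
$$
\sum_{t\le T}\mathbb E\big[\mathbb 1_t(\|e_t^y\|^2+\|e_t^z\|^2)\big]\le CT\theta/c .
$$

**Lemma 4.8** (Momentum error). *We have*
$$
\mathbb E\Big[\mathbb 1_T\sum_{t<T}\|m_{t+1}-\nabla\Phi(x_t)\|\Big]\le C\sqrt c\,\epsilon T+C\sqrt\theta\;\mathbb E\Big[\mathbb 1_T\sum_{t<T}\phi_t\Big].
$$

**Remark:** The usual bias estimate contains $\|B\|\,\|e_t^z\|$, and $S$ does not bound $\|B\|$. We instead analyze $m_t-M(x_t)e_t^z$. The terms $Be_t^z$ and $MHe_t^z$ cancel to first order in its recursion, so only $\|M\|\le S$ matters.

## 5. Conclusion

We determined the cost of unbounded smoothness at the lower level of a stochastic bilevel problem. The optimal exponent is $4$ under blockwise relaxed smoothness, $8$ under joint relaxed smoothness with a fixed condition number, and $32/3$ without that restriction. SLIP is optimal in all three cases.

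The bounds are tight in $\epsilon$ and $\kappa$; we have not optimized the dependence on $\mathcal P$. The lower bound uses high dimension and bounded-variance noise. It remains open how the complexity changes with mean-square smooth samples, or when the Lipschitz condition on $B$ and $H$ is relaxed too.

## References

- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Chen, L., Ji, K., and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- Cutler, J., Drusvyatskiy, D., and Harchaoui, Z. Stochastic optimization under distributional drift. *JMLR*, 2023.
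- Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Gong, X., Hao, J., and Liu, M. A nearly optimal single loop algorithm for stochastic bilevel optimization under unbounded smoothness. *ICML*, 2024a. arXiv:2412.20017.
- Gong, X., Hao, J., and Liu, M. An accelerated algorithm for stochastic bilevel optimization under unbounded smoothness. *NeurIPS*, 2024b.
- Gu, Z., Wu, Q., and Yang, J. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- Hao, J., Gong, X., and Liu, M. Bilevel optimization under unbounded smoothness: A new algorithm and convergence analysis. *ICLR*, 2024.
- Konda, V. R. and Tsitsiklis, J. N. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 2004.
- Liang, Y. and Luo, L. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
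- Pan, L. and Yang, J. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wu, Y., Gong, X., Hao, J., and Liu, M. Bilevel optimization with lower-level uniform convexity: Theory and algorithm. arXiv:2603.00027, 2026.
- Zhang, J., He, T., Sra, S., and Jadbabaie, A. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## A. Comparison Table of Oracle Complexities

All rows assume a strongly convex lower level, Lipschitz $B$ and $H$, and access to stochastic Hessian-vector products.

| Reference | Lower-level $g$ | Oracle complexity |
|---|---|---|
| Hao et al. (2024); Gong et al. (2024a) | globally smooth | $\widetilde O(\epsilon^{-4})$ |
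| Chen et al. (2026) | globally smooth, $\kappa=l_{g,1}/\mu$ | $\Omega(\kappa^4\epsilon^{-4})$ |
| Theorem 4.2 | blockwise relaxed smooth | $O(\epsilon^{-4})$ |
| Corollary 4.3 | relaxed smooth, $H\preceq\kappa\mu I$ | $\Theta(\epsilon^{-8}\min\{\kappa^2,\epsilon^{-8/3}\})$ |
| Corollary 4.3 | relaxed smooth | $\Theta(\epsilon^{-32/3})$ |

## B. Growth of the Lower-Level Solution

In Appendices B and C, the letter $C$ denotes universal constants, independent of the dimension.

### B.1 Proof of Lemma 4.4

Translate so that $x_0=0$ and $y^*(0)=0$. Replace $g$ by $l_{g,2}^2\mu^{-3}g(\mu x/l_{g,2},\mu y/l_{g,2})$. This preserves $\kappa$, $r$ and the Jacobian of the solution map, so we may assume $\mu=l_{g,2}=1$. Then $r=l_{g,1}+\|x\|\ge1$, and
$$
\|B(x',y')\|,\ \|H(x',y')\|\le l_{g,1}+\|x'\|+\|y'\|\quad\text{for all }(x',y').\tag{B.1}
$$
Fix $x$ and write $y=y^*(x)$. By (B.1), $\|\nabla_yg(x,0)\|\le r^2/2$. Strong convexity gives
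$$
\|y\|\le r^2/2,\qquad g(x,0)-g(x,y)\le r^4/8.\tag{B.2}
$$
Let $k=\min\{\kappa,r^{4/3}\}$, and take any $u,v$ with $\|u\|=r$ and $\|v\|=r^2/\sqrt k$.

**Step 1: midpoint convexity.** For each choice of sign,
$$
g(x\pm u,y\pm v)+g(x\pm u,\mp v)-2g(x\pm u,y/2)\ge0.
$$
Adding the two inequalities gives $I_0+I_1+I_2\ge0$, where
$$
\begin{aligned}
I_0&=\textstyle\sum_\pm E(x\pm u),\qquad E(x')=g(x',y)+g(x',0)-2g(x',y/2),\\
I_1&=\textstyle\sum_\pm[g(x\pm u,y\pm v)-g(x\pm u,y)],\\
I_2&=\textstyle\sum_\pm[g(x\pm u,\mp v)-g(x\pm u,0)].
\end{aligned}
$$

**Step 2: the slack.** Since $B$ is $1$-Lipschitz, for every $y'$,
$$
\|\nabla_yg(x\pm u,y')-\nabla_yg(x,y')\mp B(x,y')^\top u\|\le\|u\|^2/2.\tag{B.3}
$$
We can write
$$
E(x')=\int_0^{1/2}\big\langle\nabla_yg(x',(t+\tfrac12)y)-\nabla_yg(x',ty),\,y\big\rangle\,dt .
$$
Hence (B.3) gives $I_0\le2E(x)+\|u\|^2\|y\|$. Also $E(x)\le g(x,0)-g(x,y)$, because $y$ minimizes $g(x,\cdot)$. By (B.2), $I_0\le r^4$.

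**Step 3: the endpoints.** Write $B_*=B(x,y)$ and $H_*=H(x,y)$. On the segments occurring in $I_1$ we have $H\preceq H_*+3kI$, and on those in $I_2$ we have $H\preceq3kI$. This is immediate if $k=\kappa$. Otherwise $\|v\|=k\ge r=\|u\|$, and it follows from Lipschitz continuity and (B.1). Taylor's theorem, (B.1) and (B.3) now give
$$
\begin{aligned}
I_1&\le2u^\top B_*v+\|u\|^2\|v\|+v^\top H_*v+3k\|v\|^2\le2u^\top B_*v+v^\top H_*v+4r^4,\\
I_2&\le4r\|u\|\|v\|+3k\|v\|^2\le7r^4.
\end{aligned}
$$
Since $r^4=k\|v\|^2\le k\,v^\top H_*v$, we conclude that
$$
-2u^\top B_*v\le13k\,v^\top H_*v.\tag{B.4}
$$

**Step 4: the directions.** Let $J=\|\nabla y^*(x)\|$, which we may assume positive. Choose $u$ with $\|\nabla y^*(x)u\|=rJ$, and choose $v$ in the direction of $\nabla y^*(x)u$. Then
$$
B_*^\top u=-H_*\nabla y^*(x)u=-(rJ/\|v\|)H_*v .
$$
By (B.4), $J\le13k\|v\|/(2r)\le7r\sqrt k$. ∎

### B.2 Proof of Lemma 4.5

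Fix a $C^\infty$ function $a$ with
$$
a=0\text{ on }(-\infty,1],\qquad a=1\text{ on }[3,\infty),\qquad0\le a'\le1,\qquad|a''|\le2.
$$
For instance, let $a'$ be a mollification of the trapezoid of height $1$ and slopes $\pm2$ on $[5/4,11/4]$. In any dimension, define
$$
\vartheta(t)=\int_{-\infty}^ta,\qquad q(v)=\vartheta(\|v\|^2),\qquad\bar q(v)=\|v\|^2-q(v),\qquad\chi(v)=1-a(\|v\|^2).
$$
On the unit ball $q=0$ and $\chi=1$, while $\chi=0$ for $\|v\|\ge2$. Writing $\bar a=a(\|v\|^2)$, we have
$$
\nabla q=2\bar av,\qquad\nabla^2q\succeq2\bar aI,\qquad0\le\bar q\le3,\qquad\|\nabla\bar q\|\le4,\qquad\|\nabla\chi\|\le4.
$$
The second and third derivatives of $q$ and $\chi$ are bounded by $C$.

**Step 1: a convex switch.** Let $b=(a')^2$ and
$$
\Gamma(u,w,v)=w^2\big(A+\|u\|^2+q(v)\big)+Aq(v)+b(w)\bar q(v)-(1-a(w))\langle u,v\rangle .
$$
We claim that, for a large universal constant $A$ and every $u$, the function $\Gamma$ is convex in $(w,v)$ on $\{|w|\le20\}$. Its second derivative in the direction $(\dot w,\dot v)$ is
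$$
\begin{aligned}
&\big[2A+2\|u\|^2+2q+b''\bar q+a''\langle u,v\rangle\big]\dot w^2+2\dot w\langle2w\nabla q+b'\nabla\bar q+a'u,\dot v\rangle\\
&\qquad+(w^2+A-b)\,\dot v^\top\nabla^2q\,\dot v+2b\|\dot v\|^2 .
\end{aligned}
$$
The bracket is at least $2A-C+\|u\|^2+\|v\|^2$. Using $|b'|\le4a'$ and Young's inequality, the mixed terms satisfy
$$
\begin{aligned}
|4w\dot w\langle\nabla q,\dot v\rangle|&\le\|v\|^2\dot w^2+6400\,\bar a\|\dot v\|^2,\\
|2b'\dot w\langle\nabla\bar q,\dot v\rangle|&\le256\,\dot w^2+b\|\dot v\|^2,\\
|2a'\dot w\langle u,\dot v\rangle|&\le\|u\|^2\dot w^2+b\|\dot v\|^2.
\end{aligned}
$$
The second derivative is therefore at least $(2A-C-256)\dot w^2+(2A-6402)\bar a\|\dot v\|^2$. This proves the claim.

**Step 2: rescaling and extension.** Put $q_k(v)=q(\sqrt kv)/k$ and
$$
\begin{aligned}
\Gamma_k(u,w,v)&=k^{-1}\Gamma(\sqrt ku,w,\sqrt kv)\\
&=w^2\big(A/k+\|u\|^2+q_k\big)+Aq_k+b(w)\big(\|v\|^2-q_k\big)-(1-a(w))\langle u,v\rangle .
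\end{aligned}
$$
With $y=(w,v)$, define
$$
\Psi(u,y)=\chi(u)\chi(y/10)\Gamma_k(u,y)+A'q(y/5).
$$
The first term is supported in $\{\|u\|\le2,\|y\|\le20\}$. On this set, $q_k$ and its first two derivatives are bounded by $C$, and its third derivative by $C\sqrt k$. In particular, the Hessian of the first term is bounded by $C$.

For $\|y\|\le10$, Step 1 gives $\nabla^2_{yy}\Psi\succeq0$. For $\|y\|\ge10$, the second term has Hessian at least $(2A'/25)I$. A large universal $A'$ therefore makes $\Psi$ convex in $y$ everywhere. By the product rule,
$$
\|\nabla^2_{yy}\Psi\|,\ \|\nabla^3_{uuy}\Psi\|,\ \|\nabla^3_{uyy}\Psi\|\le C,\qquad\|\nabla^3_{yyy}\Psi\|\le C\sqrt k.\tag{B.5}
$$

**Step 3: the lower-level problem.** Define
$$
g_0(x,y)=\tfrac12\|y\|^2+\lambda kr^4\,\Psi\Big(\frac u{r\sqrt k},\frac y{r^2}\Big)-4(1+2\lambda A)r^2\big(1-a(s/r)\big)w .
$$
Its Hessian in $y$ is $I+\lambda k\nabla^2_{yy}\Psi$. Choose a universal $\lambda\le1/(4A)$ so small that this is at most $(1+k/2)I$. By (B.5) and $k\le r^{4/3}$,
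$$
\|\nabla^3_{uuy}g_0\|\le C,\qquad\|\nabla^3_{uyy}g_0\|\le C\sqrt k/r\le C,\qquad\|\nabla^3_{yyy}g_0\|\le Ck^{3/2}/r^2\le C.
$$
The only other nonzero third derivative involving $y$ is $\partial_s^2\partial_wg_0$, which is bounded as well. Hence $B$ and $H$ are $C_1$-Lipschitz for a universal $C_1$.

Let $y_0=(4r^2,0)$. Near $(0,y_0)$,
$$
g_0=\tfrac12\|y\|^2+\lambda w^2(A+\|u\|^2/r^2)-4(1+2\lambda A)r^2w.
$$
Thus $y^*(0)=y_0$, and at this point $B=0$ and $\|H\|\le3/2$. This gives (b). On $\mathcal W$,
$$
g_0=\tfrac12\|y\|^2+\lambda w^2(A+\|u\|^2/r^2)-J\langle u,v\rangle ,
$$
which gives (c).

**Step 4: relaxed smoothness.** The coordinate $s'$ has not been used so far. We use it to enlarge the gradient; Liang and Luo (2026, Section 6) use a similar device for finite sums. Set
$$
g(x,y)=g_0(x,y)-g_0(x,y_0)+C_1s'\|x\|^2 .
$$
Since $\nabla_yg=\nabla_yg_0$, the properties proved above are preserved. Let $X=\|x\|$ and $Y=\|y-y_0\|$. Then
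$$
\|\nabla^2_{xx}g\|\le C_1(6X+Y),\qquad\|B\|\le C_1(X+Y),\qquad\|H\|\le\tfrac32+C_1(X+Y).
$$
On the other hand, $\|\nabla g\|\ge\partial_{s'}g\ge C_1X^2$. Strong convexity gives
$$
Y\le\|\nabla_yg(x,y)\|+\|\nabla_yg(x,y_0)\|\le\|\nabla g\|+C_1X^2/2\le\tfrac32\|\nabla g\|.
$$
Using $8C_1X\le\frac12+32C_1^2X^2$, we obtain
$$
\|\nabla^2g\|\le\tfrac32+8C_1X+3C_1Y\le2+37C_1\|\nabla g\|.\qquad∎
$$

## C. Omitted Proofs in Section 4.2.1

### C.1 Proof of Lemma 4.6

We use the probabilistic zero-chain of Arjevani et al. (2023), in the product form of Liang and Luo (2026), and include the details.

**The chain.** Let $\psi(t)=a(4t-1)$, which is $0$ for $t\le1/2$ and $1$ for $t\ge1$. Let $\varphi=1+\tanh$. For $\omega\in\mathbb R^n$, with $\omega_0=1$, define
$$
h_i=\psi(-\omega_{i-1})\varphi(-\omega_i)-\psi(\omega_{i-1})\varphi(\omega_i),\qquad\Pi_i=\prod_{j\ge i}\big(1-\psi(2|\omega_j|)\big),
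$$
$$
h(\omega)=\sum_{i=1}^nh_i,\qquad h(\omega;\xi)=h(\omega)+(\xi/p-1)\sum_{i=1}^nh_i\Pi_i .
$$
We need four facts.

1. We have $|h|\le2n$, $\|\nabla h\|\le C_2\sqrt n$ and $\|\nabla^2h\|\le C$, with $C_2$ universal. Indeed, the gradient and Hessian have bounded entries, and the Hessian is tridiagonal.
2. The sum $\sum_ih_i\Pi_i$ and its gradient are bounded by $C$. Only the index $i=1+\max\{j\ge0:|\omega_j|>1/2\}$ can contribute. Moreover $(\psi')^2\le C\psi$, since $\psi\ge0$ has bounded second derivative. With $\psi_j=\psi(2|\omega_j|)$, this gives $\|\nabla\Pi_i\|^2\le C\sum_{j\ge i}\psi_j\prod_{l\ge i,\,l\ne j}(1-\psi_l)\le C$.
3. If $|\omega_n|<1$, the first index $j$ with $|\omega_j|<1$ has $\partial_jh\le-2/5$. This is because all terms of $\partial_jh$ are nonpositive, and $\varphi'>2/5$ on $[-1,1]$.
4. On the set $\{|\omega_l|<1/4\text{ for all }l>j\}$, the function $h(\omega;\xi)$ depends only on $\omega_1,\dots,\omega_{j+\xi}$. There $h_i=0$ for $i\ge j+2$, and the factors of $\Pi_i$ with index greater than $j$ equal $1$.

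**The function.** Let $R_0=5(C_2+9)$. Let $\varrho$ interpolate linearly between the points
$$
(0,0),\quad(3R_0,3R_0/5),\quad(4R_0,1/r),\quad(r/2,1/r),\quad(r,0),
$$
and vanish after $r$. Let $U\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $U_1,\dots,U_n$. Put
$$
P_U(v;\xi)=\frac{\chi(v/R_0)}n\,h(\sqrt n\,U^\top v;\xi)-\int_{\|v\|}^\infty\varrho .
$$
The function $\varrho$, its integral and its Lipschitz constant are bounded by $C$, and $\varrho(0)=0$. For $\|v\|\le2R_0$ the integral in the display is at least $2$. With Fact 1, this gives the claims on $P_U$ in (a). By Fact 2, both variances are at most $C/(pn)\le C$.

For $R_0\le\|v\|\le2R_0$, the radial derivative is at least $R_0/5-C_2-8/R_0\ge1$. Beyond $2R_0$ it equals $\varrho(\|v\|)$. This proves (b).

**Hardness.** Let the algorithm make $N\le n/(4p)$ queries $v_1,\dots,v_N$, and call its output $v_{N+1}$. Condition on its internal randomness and on $\xi_1,\dots,\xi_N$. Put $j_t=\xi_1+\dots+\xi_t$.

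Consider the truncated run in which the $t$-th answer is computed with the columns $U_l$, $l>j_t$, replaced by zero. In this run, $v_t$ is a function of the columns with index at most $j_{t-1}$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality,
$$
\Pr\big(\|v_t\|\le2R_0,\ \sqrt n\,|\langle U_l,v_t\rangle|\ge1/4\big)\le\frac{64R_0^2n}{d-n}\qquad(l>j_{t-1}).
$$
Take $d$ so large that the union of these at most $n(N+1)$ events has probability at most $1/4$. Outside this union, Fact 4 and induction show that the true and truncated runs coincide. Here we use that answers at $\|v\|>2R_0$ do not depend on $U$.

By Markov's inequality, $\Pr(j_N\ge n)\le1/4$. So with probability at least $1/2$, either $\|v_{N+1}\|\ge R_0$, or $\|v_{N+1}\|<R_0$ and $\omega=\sqrt n\,U^\top v_{N+1}$ has $|\omega_n|<1/4$. In the second case, the index $j$ of Fact 3 satisfies
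$$
\langle\nabla P_U(v_{N+1}),U_j\rangle=\frac{\partial_jh(\omega)+\omega_j/5}{\sqrt n}\le-\frac1{5\sqrt n}.\qquad∎
$$

### C.2 Proof of Theorem 4.1

Let $r$ be larger than a suitable universal constant, and put
$$
k=\min\{\kappa,r^{4/3}\},\qquad J=\lambda r\sqrt k,\qquad n=\Big\lfloor\Big(\frac{\lambda rJ}{10R_0}\Big)^2\Big\rfloor\ge\frac{r^4k}C,\qquad p=\frac1n .
$$
Take $P_U$ from Lemma 4.6 and $g$ from Lemma 4.5, with an exact lower-level oracle. Note that $1+k/2\le\kappa$. Let $x_0=0$, $y_0=y^*(0)$ and
$$
F(x,y;\xi)=\vartheta(8-s/r)+\sqrt{1+\|u\|^2}+a(s/r-2)\,\chi\big(2(u,w)/r\big)\,P_U(v;\xi).
$$
By Lemma 4.6(a), $f\ge-C$. The norm of $\nabla f$, its Lipschitz constant and the variance of $\nabla F$ are all at most $C$.

**Step 1: the hyperobjective.** We claim that, for all $x$,
$$
\Phi(x)=\vartheta(8-s/r)+\sqrt{1+\|u\|^2}+a(s/r-2)P_U(Ju).\tag{C.1}
$$
For $s\le3r$ the last terms of $f$ and of (C.1) both vanish, so let $s>3r$.

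If $J\|u\|\le r$, then $\|u\|\le1/\lambda\le r/2$. Lemma 4.5(c) gives $y^*(x)=(0,Ju)$, and the cutoff $\chi$ equals $1$ there.

If $J\|u\|>r$, then $P_U(Ju)=0$, and Lemma 4.5(c) shows that $(x,y^*(x))\notin\mathcal W$. The last term of $f$ vanishes outside $\mathcal W$. This proves (C.1). In particular, $\Phi(0)-\inf\Phi\le C$.

**Step 2: the hypergradient.** If $s\le5r$, then $\partial_s\Phi\le-1/r$, because $P_U\le0$. If $s\ge5r$, put $v=Ju$. Then
$$
\nabla_u\Phi=\frac u{\sqrt{1+\|u\|^2}}+J\nabla P_U(v).
$$
This vector has norm at least $1/r$ in each of the following cases.

- If $\|v\|\ge r/2$, then $\|u\|\ge r^{-2/3}/2\ge2/r$. The first term has radial component at least $1/r$, and the second has nonnegative radial component.
- If $R_0\le\|v\|\le r/2$, the radial component is at least $J/r\ge1/r$.
- If $\|v\|<R_0$ and $\|\nabla P_U(v)\|\ge1/(5\sqrt n)$, the norm is at least $J/(5\sqrt n)-R_0/J\ge R_0/(\lambda r)\ge1/r$.

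Each upper-level call can be simulated by one query to $P_U(\cdot\,;\xi)$, and $g$ does not depend on $U$. Apply Lemma 4.6(c) with $\hat v=J\hat u$. After at most $n^2/4$ calls, $\|\nabla\Phi(\hat x)\|\ge1/r$ with probability at least $1/2$.

**Step 3: the prescribed constants.** Replace $g$ by $\mu\Lambda^2g(x/\Lambda,y/\Lambda)$, $F$ by $\varsigma F(x/\Lambda,y/\Lambda;\xi)$, and $y_0$ by $\Lambda y_0$. The new lower level satisfies $\mu I\preceq H\preceq\kappa\mu I$ and
$$
\|\nabla^2g\|\le2\mu+(37C_1/\Lambda)\|\nabla g\| .
$$
Its maps $B,H$ are $(\mu C_1/\Lambda)$-Lipschitz and have norm at most $2\mu$ at the initial solution. Choose $\Lambda\ge1$ large and then $\varsigma>0$ small, both depending only on $\mathcal P$. The instance then belongs to $\mathcal C_\kappa$.

Hypergradients are multiplied by $\varsigma/\Lambda$. Taking $r=\varsigma/(4\Lambda\epsilon)$ turns the threshold $1/r$ into $4\epsilon$. The number of calls is
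$$
n^2/4=\Omega(r^8k^2)=\Omega\big(\epsilon^{-8}\min\{\kappa^2,\epsilon^{-8/3}\}\big).\qquad∎
$$

## D. Omitted Proofs in Section 4.2.2

Here $C$ denotes constants that depend only on $\mathcal P$, and $c$ is chosen small in terms of them. We write $\mathbb E_t$ for expectation given the samples of iterations before $t$. All iterates $x_t$ lie in $\mathcal B$. The parameter choice gives
$$
c/C\le T\theta^2\le C,\qquad\theta/c\le1,\qquad S\sqrt{\theta/c}=\sqrt c\,\epsilon.\tag{D.1}
$$

### D.1 Auxiliary Estimates

**Lemma D.1.** *Let $x,x'\in\mathcal B$.*

- *(a) If $\|y-y^*(x)\|\le\Delta_y+1$, then $\|\nabla f(x,y)-\nabla f(x,y^*(x))\|\le C\|y-y^*(x)\|$ and $\|H(x,y)\|\le1/\theta$.*
- *(b) If $\delta:=\|x-x'\|\le r_f/S$, then*
$$
\begin{gathered}
\|z^*(x')-z^*(x)\|\le CS\delta,\qquad\|M(x')-M(x)\|\le CS^2\delta,\\
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le CS\big(S+\|\nabla\Phi(x)\|\big)\delta.
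\end{gathered}
$$
- *(c) $\phi_0\le CS$, and $\phi_t\le e^{C/\sqrt\theta}$ for all $t\le T$.*

*Proof.* (a) Put $\bar y=y^*(x)$. Apply Assumption 3.1 along short pieces of the segment from $(x,\bar y)$ to $(x,y)$. On this segment,
$$
L_{y,0}+L_{y,1}\|\nabla_yf\|\le L:=(L_{y,0}+L_{y,1}l_{f,0})e^{L_{y,1}(\Delta_y+1)} .
$$
This proves the estimate for $\nabla_yf$. For $\nabla_xf$, keep $y$ and $\bar y$ fixed and consider
$$
D(x'')=f(x'',y)-f(x'',\bar y)=\int_0^1\big\langle\nabla_yf(x'',\bar y+t(y-\bar y)),\,y-\bar y\big\rangle\,dt .
$$
For $x''$ near $x$, Assumption 3.1 gives $|D(x'')-D(x)|\le L\|x''-x\|\|y-\bar y\|$. Hence $\|\nabla D(x)\|\le L\|y-\bar y\|$, as required. Finally, (B.1) and (B.2) give $\|H(x,y)\|\le C\epsilon^{-2}\le1/\theta$.

(b) The points $(x,y^*(x))$ and $(x',y^*(x'))$ are within distance $S\delta\le r_f$. Use primes for values at the second point. Then
$$
\begin{aligned}
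z^{*\prime}-z^*&=H'^{-1}\big[\nabla_yf'-\nabla_yf-(H'-H)z^*\big],\\
M'-M&=\big[B'-B-M(H'-H)\big]H'^{-1}.
\end{aligned}
$$
Since $\|z^*\|\le l_{f,0}/\mu$ and $\|M\|\le S$, the first two bounds follow. The third follows from $\nabla\Phi=\nabla_xf-M\nabla_yf$, Assumption 3.1 and $\|\nabla_xf\|\le\|\nabla\Phi\|+Sl_{f,0}$. Integrating it gives
$$
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+CS\big(S+\|\nabla\Phi(x)\|\big)\delta^2.\tag{D.2}
$$

(c) Apply (D.2) to a step from $x_0$ against the gradient, of length $\delta=c'/S$ with $c'$ a small constant depending on $\mathcal P$. This gives $\Delta_0\ge\delta\phi_0/2-C$, so $\phi_0\le CS$. By (b),
$$
S+\phi_{t+1}\le(1+C\theta^{3/2})(S+\phi_t).
$$
The claim follows from $T\le C\theta^{-2}$ and $S\le\theta^{-1/2}$. ∎

### D.2 Proof of Lemma 4.7

**The variable $y$.** Let $t<\tau$, and let $n_t^y$ be the noise in $\nabla_yG$. By Lemma D.1(a), the vector $\bar e_t=e_t^y-\theta\nabla_yg(x_t,y_t)$ has norm at most $(1-\mu\theta)\|e_t^y\|$. The minimizer moves by at most $S\eta=\theta^{3/2}$. Young's inequality gives the pathwise bound
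$$
\|e_{t+1}^y\|^2\le(1-\mu\theta)\|e_t^y\|^2-2\theta(1+\mu\theta)\langle\bar e_t,n_t^y\rangle+2\theta^2\|n_t^y\|^2+2\theta^2/\mu.\tag{D.3}
$$
Multiply by $\mathbb 1_t$, take expectations, use $\mathbb 1_{t+1}\le\mathbb 1_t$, and sum. With (D.1),
$$
\sum_{t\le T}\mathbb E[\mathbb 1_t\|e_t^y\|^2]\le C(1/\theta+T\theta)\le CT\theta/c.
$$

The standard equivalent forms of a sub-Gaussian tail (Vershynin, 2018, Proposition 2.5.2) give
$$
\mathbb E_te^{\langle v,n_t^y\rangle}\le e^{C\|v\|^2}\ \text{ for all }v,\qquad\mathbb E_te^{s\|n_t^y\|^2}\le e^{Cs}\ \text{ for }0\le s\le1/C.
$$
Take $\nu=c'/\theta$, with $c'$ a small constant depending on $\mathcal P$. By (D.3) and Cauchy–Schwarz, on $\{t<\tau\}$,
$$
\mathbb E_te^{\nu\|e_{t+1}^y\|^2}\le\exp\big(\nu(1-\mu\theta+C\nu\theta^2)\|e_t^y\|^2+C\nu\theta^2\big)\le\exp\big(\nu(1-\mu\theta/2)\|e_t^y\|^2+C\theta\big).
$$
Put $Z_t=\mathbb E[\mathbb 1\{t\le\tau\}e^{\nu\|e_t^y\|^2}]$. Jensen's inequality gives $Z_{t+1}\le e^{C\theta}Z_t^{1-\mu\theta/2}$, and hence $Z_t\le Ce^{\nu\Delta_y^2}$. Therefore
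$$
\Pr(\tau=t)\le Z_te^{-\nu(\Delta_y+1)^2}\le Ce^{-\nu}.
$$
Summing over $1\le t\le T$ proves the first claim.

**The variable $z$.** Write $B_t,H_t$ for the values at $(x_t,y_t)$, and $z_t^*=z^*(x_t)$. Then
$$
e_{t+1}^z=(I-\theta H_t)e_t^z-\theta n_t^z-\theta\big[H_tz_t^*-\nabla_yf(x_t,y_t)\big]+z_t^*-z_{t+1}^*,
$$
where $\mathbb E_tn_t^z=0$ and $\mathbb E_t\|n_t^z\|^2\le C(1+\|e_t^z\|^2)$. On $\{t<\tau\}$, Assumption 3.2(iv) and Lemma D.1 bound the bracket by $C\|e_t^y\|$ and the last difference by $C\theta^{3/2}$. Young's inequality gives
$$
\begin{aligned}
\mathbb E_t\|e_{t+1}^z\|^2&\le(1+\mu\theta)\big[(1-\mu\theta)^2\|e_t^z\|^2+C\theta^2(1+\|e_t^z\|^2)\big]+C\theta\|e_t^y\|^2+C\theta^2\\
&\le(1-\mu\theta/2)\|e_t^z\|^2+C\theta\|e_t^y\|^2+C\theta^2 .
\end{aligned}
$$
Since $\|e_0^z\|\le C$, summing as before gives $\sum_{t\le T}\mathbb E[\mathbb 1_t\|e_t^z\|^2]\le CT\theta/c$. ∎

### D.3 Proof of Lemma 4.8

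Let $M_t=M(x_t)$. Using the samples of iteration $t$, define
$$
\hat h_t=\nabla_xF-\nabla^2_{xy}G\,z_t+M_t(\nabla^2_{yy}G\,z_t-\nabla_yF).
$$
The updates of $m$ and $z$ combine into the identity
$$
m_{t+1}=(1-\theta)m_t+\theta\hat h_t+M_t(z_{t+1}-z_t).\tag{D.4}
$$
The conditional mean of $\hat h_t$ is
$$
\mathbb E_t\hat h_t=\nabla_xf(x_t,y_t)-M_t\nabla_yf(x_t,y_t)-(B_t-M_tH_t)z_t .
$$
The matrix $B-M_tH$ vanishes at $(x_t,y^*(x_t))$, so $\|B_t-M_tH_t\|\le CS\|e_t^y\|$. Put $n_t^m=\hat h_t-\mathbb E_t\hat h_t$. On $\{t<\tau\}$ we have $\|e^y_t\|\le C$, and Lemma D.1(a) yields
$$
\|\mathbb E_t\hat h_t-\nabla\Phi(x_t)\|\le CS(\|e_t^y\|+\|e_t^z\|),\qquad\mathbb E_t\|n_t^m\|^2\le CS^2(1+\|e_t^z\|^2).\tag{D.5}
$$

Define the corrected error $d_t=m_t-M_te_t^z-\nabla\Phi(x_t)$. Substituting (D.4) gives $d_{t+1}=(1-\theta)d_t+\theta n_t^m+\theta\rho_t$, where
$$
\begin{aligned}
\rho_t={}&\mathbb E_t\hat h_t-\nabla\Phi(x_t)-M_te_t^z\\
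&+\theta^{-1}\big[(M_t-M_{t+1})e_{t+1}^z+M_t(z_{t+1}^*-z_t^*)+\nabla\Phi(x_t)-\nabla\Phi(x_{t+1})\big].
\end{aligned}
$$
On $\{T<\tau\}$, (D.5) and Lemma D.1(b) imply
$$
\|\rho_t\|\le CS\big(\|e_t^y\|+\|e_t^z\|+\|e_{t+1}^z\|+\sqrt\theta\big)+C\sqrt\theta\,\phi_t .
$$
Let $V_t=\theta\sum_{i<t}(1-\theta)^{t-1-i}\mathbb 1_in_i^m$. Unrolling the recursion on the same event gives
$$
\sum_{t=1}^T\|d_t\|\le\frac{\|d_0\|}\theta+\sum_{t=1}^T\|V_t\|+\sum_{t<T}\|\rho_t\|.
$$
We bound the three terms using (D.1).

- By Lemma D.1(c), $\|d_0\|/\theta\le CS/\theta\le CST\theta/c\le C\sqrt c\,\epsilon T$.
- Orthogonality of martingale differences, (D.5) and Lemma 4.7 give $\sum_t\mathbb E\|V_t\|^2\le C\theta S^2T$. Hence $\sum_t\mathbb E\|V_t\|\le CST\sqrt\theta\le C\sqrt c\,\epsilon T$.
- Cauchy–Schwarz and Lemma 4.7 give $S\sum_{t\le T}\mathbb E[\mathbb 1_t(\|e_t^y\|+\|e_t^z\|)]\le C\sqrt c\,\epsilon T$. So $\mathbb E[\mathbb 1_T\sum_t\|\rho_t\|]$ is bounded by the right-hand side of the lemma.

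The proof is completed by the inequality
$$
\|m_{t+1}-\nabla\Phi(x_t)\|\le\|d_{t+1}\|+S\|e_{t+1}^z\|+C\theta^{3/2}(S+\phi_t).\qquad∎
$$

### D.4 Proof of Theorem 4.2

We use the descent argument for normalized momentum (Cutkosky and Mehta, 2020). Any vectors $v,m$ satisfy $\langle v,m/\|m\|\rangle\ge\|v\|-2\|m-v\|$. Thus (D.2) gives
$$
\Phi(x_{t+1})\le\Phi(x_t)-\eta\phi_t+2\eta\|m_{t+1}-\nabla\Phi(x_t)\|+C\eta\theta^{3/2}(S+\phi_t).
$$
Sum over $t<T$, multiply by $\mathbb 1_T/(\eta T)$, and take expectations. With $\bar\phi=\mathbb E[\mathbb 1_T\frac1T\sum_{t<T}\phi_t]$, Lemma 4.8 gives
$$
\bar\phi\le\epsilon/4+C\sqrt c\,\epsilon+C\sqrt\theta\,\bar\phi .
$$
Since $\sqrt\theta\le c$, a small $c$ yields $\bar\phi\le\epsilon/2$.

It remains to bound the contribution of $\{\tau\le T\}$. By Lemma D.1(c), Lemma 4.7 and (D.1), it is at most
$$
C\theta^{-2}\exp\Big(\frac C{\sqrt\theta}-\frac1{C\theta}\Big)\le\frac{\sqrt\theta}2\le\frac\epsilon2
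$$
for small $c$. Adding the two contributions proves the theorem. ∎
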